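# Proper Learning of Decision Trees from Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees can be learned exactly in polynomial time from membership and equivalence queries, but the known algorithms use hypotheses that are not trees. Whether this can be done with trees as hypotheses has been open since the 1990s. We show that it cannot, without any complexity assumption. A learner that makes polynomially many queries on targets with $s$ leaves needs hypotheses with $s^{\Omega(\log s)}$ leaves, even if it is randomized and has unlimited running time. In particular, decision trees do not have polynomial certificates. The bound is tight up to the constant in the exponent: on $n$ variables, $O(s^3\log n)$ queries suffice with hypotheses of $s^{O(\log s)}$ leaves. The lower bound comes from a function that has only large trees, although a small random tree evaluates it at every point with very small error.

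## 1 Introduction

A decision tree is often chosen as a model because a person can read it. This advantage is lost if the learning algorithm returns a circuit or an automaton that happens to compute the same function. We would therefore like a learner for decision trees to be *proper*, meaning that its hypotheses are themselves trees, and not much larger than the target.

In the exact learning model of Angluin (1988), the learner may ask for the label of a point, or propose a hypothesis and receive a counterexample. Bshouty (1993) showed that decision trees can be learned in polynomial time in this model, with depth-three formulas as hypotheses. The question of a proper learner with queries goes back to that paper; see also Guijarro et al. (1999) and Mehta and Raghavan (2002). For targets with $s$ leaves on $n$ variables, proper learning is possible in time $n^{O(\log s)}$, from random examples (Ehrenfeucht and Haussler, 1989) or from equivalence queries (Simon, 1995).

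The known lower bounds restrict the learner in one of two ways. Some forbid membership queries (Guijarro et al., 1999; Hellerstein et al., 2012; Koch et al., 2023a). Others allow them, but prove NP-hardness only when the hypothesis has the optimal size (Koch et al., 2023b) or is within a constant factor of it (Koch et al., 2024). To our knowledge, nothing ruled out a polynomial-time learner with both kinds of queries and with hypotheses of, say, $s^2$ leaves. If running time is ignored, the existence of a learner with polynomially many queries and polynomial-size hypotheses is equivalent to a combinatorial property called *polynomial certificates* (Hellerstein et al., 1996; Hegedüs, 1995).

How large must the hypotheses be if the learner is to make only polynomially many queries? We prove that the answer is $s^{\Theta(\log s)}$ leaves. Hence there is no polynomial-time proper exact learner for decision trees, and they do not have polynomial certificates.

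Both bounds come from studying small trees that evaluate a function unreliably. Suppose a random tree of size $s$ is wrong about $f$ with probability at most $\varepsilon$ at each point. A learner then needs about $1/\varepsilon$ queries to tell the tree from $f$, and until it does, it cannot succeed with a hypothesis too small to represent $f$. Randomized and deterministic tree size have been compared for constant error (Chattopadhyay et al., 2023). We need error $s^{-K}$ for an arbitrarily large constant $K$. Independent repetition does not provide this, since it raises both the size and the inverse error to a power. We use tests that read many variables but accept very few patterns. Such a test has few leaves, and can still be very hard to pass.

Section 2 gives the definitions and the connection between random trees and learners. Section 3 constructs the hard function. Section 4 derives the lower bound for learning and gives the matching learner.

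## 2 Definitions

We write $\log$ for the logarithm in base 2. The **size** of a decision tree is its number of leaves, and $\mathrm{dt}(f)$ is the least size of a tree computing $f:\{0,1\}^n\to\{0,1\}$. A **subcube** is a set obtained by fixing some of the variables.

We use two elementary facts. First, running a tree of size at most $a$ and continuing at each leaf with a tree of size at most $b$ gives size at most $ab$. Second, a set of $P$ assignments to the same $\ell$ variables is recognized by a tree of size at most $P\ell+1$. This tree reads the variables in order and rejects as soon as no member of the set agrees with what it has read.

The learner knows $n$ and $s$, and the target is an unknown tree of size at most $s$. A **membership query** returns the value of the target at a chosen point. An **equivalence query** presents a tree $H$. The answer is "yes" if $H$ and the target compute the same function, and otherwise it is a point where they differ. A learner **uses $Q$ queries and hypothesis size $S$** if all its hypotheses have size at most $S$ and, for every target and every valid choice of counterexamples, it receives "yes" within $Q$ queries with probability at least $1/2$. Its running time is not restricted.

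An **$s$-certificate** for $f$ is a set of points such that every tree of size at most $s$ disagrees with $f$ on at least one of them. Decision trees have **polynomial certificates** if there are polynomials $p,q$ such that every $f$ with $\mathrm{dt}(f)>p(n,s)$ has an $s$-certificate of at most $q(n,s)$ points.

Finally, an **$(s,\varepsilon)$-random tree** for $f$ is a random variable $T$, taking values in trees of size at most $s$, such that

$$\Pr[T(x)\neq f(x)]\le\varepsilon\qquad\text{for every }x.$$

The following lemma is the standard adversary argument (Angluin, 1990; Hellerstein et al., 1996).

**Lemma 1.** *Suppose $\mathrm{dt}(f)>S$ and $f$ has an $(s,\varepsilon)$-random tree. Then every $s$-certificate for $f$ has at least $1/\varepsilon$ points, and every learner with hypothesis size $S$ uses at least $1/(2\varepsilon)$ queries.*

*Proof.* By a union bound, $T$ agrees with $f$ on any fixed set of fewer than $1/\varepsilon$ points with positive probability. This gives the first claim.

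For each tree $H$ of size at most $S$, fix a point $x_H$ with $H(x_H)\ne f(x_H)$. Let the target be $T$, and answer the equivalence query $H$ by $x_H$ whenever this is a valid counterexample.

Fix the coins of the learner. Consider the ideal run in which membership queries are answered by $f$ and every hypothesis $H$ is answered by $x_H$. Its first $Q$ queries involve at most $Q$ points, which do not depend on $T$. If $T$ agrees with $f$ on these points, the first $Q$ steps of the real run are those of the ideal run and contain no "yes". The success probability, averaged over targets, is therefore at most $Q\varepsilon$. ∎

## 3 A function with small random trees and large exact trees

The function asks whether any of $w$ players is a champion. A random tree will eliminate almost all players by cheap tests and then check the few that remain. This plan of eliminating and then verifying is familiar from pointer functions (Göös et al., 2015; Ambainis et al., 2017).

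Throughout this section, fix an integer $k\ge6$ and put

$$L=2^k,\qquad \Delta=2^{L/4}.$$

Let $w$ be a multiple of $\Delta$ with $w\ge\Delta^3$, and put

$$h=w/\Delta,\qquad m=w^{12}.$$

Since $\Delta\ge2^{16}$ and $w\ge 2^{48}$, we have

$$2L\le\Delta\qquad\text{and}\qquad 4\Delta^2\log w\le w. \tag{1}$$

### 3.1 Blocks, matches and champions

A **block** $B$ consists of $L$ distinct variables indexed by $\mathbb F_2^k$, together with a shift $z_B:\mathbb F_2^k\to\mathbb F_2$. An assignment **satisfies** $B$ if its restriction to $B$, plus $z_B$, is an affine function on $\mathbb F_2^k$. A block has exactly $2L$ satisfying patterns. Any three distinct points of $\mathbb F_2^k$ are affinely independent, so any assignment to at most three variables of a block extends to a satisfying pattern. Predicates of this kind are used in PCPs for their small number of accepting patterns (Samorodnitsky and Trevisan, 2006).

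For a set $J$ of blocks, let $V(J)$ be the set of variables that occur in them.

**Lemma 2.** *There is a system of $\Delta m$ blocks on $Lm$ variables, divided into $\Delta$ groups called seats, with the following properties.*

1. *The $m$ blocks of each seat partition the variables.*
2. *Every set $J$ of at most $w^2$ blocks has $|V(J)|\ge(L-\tfrac32)|J|$.*
3. *Every assignment satisfies fewer than $4m$ blocks.*

*Proof.* Take the variables to be $\mathbb F_2^k\times[m]$. For each seat $a$ and each $u\in\mathbb F_2^k$, choose an independent uniform permutation $\pi_{a,u}$ of $[m]$. Block $j$ of seat $a$ has the variable $(u,\pi_{a,u}(j))$ in position $u$. This gives property 1.

Fix a set $J$ of $t\le w^2$ blocks and reveal their $Lt$ variables one at a time. Conditioned on the past, each step repeats an earl, already revealed variable with probability at most $t/(m-t)\le2w^2/m$. Property 2 fails for $J$ only if more than $3t/2$ steps are repeats. This has probability at most $2^{Lt}(2w^2/m)^{3t/2}$. There are at most $(\Delta m)^t$ sets $J$. Using $\Delta2^L=\Delta^5\le w^2$, the total probability of failure is at most

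$$\sum_{t\ge1}\left(\Delta2^L(2w^2)^{3/2}m^{-1/2}\right)^t\le\sum_{t\ge1}(3/w)^t<1.$$

Fix permutations for which property 2 holds.

Now choose all shifts independently and uniformly. A fixed assignment satisfies each block independently with probability $2L\,2^{-L}$. It satisfies at least $4m$ blocks with probability at most

$$\binom{\Delta m}{4m}\left(2L\,2^{-L}\right)^{4m}\le\left(2L\Delta\,2^{-L}\right)^{4m}\le2^{-2Lm},$$

because $2L\Delta\le\Delta^2=2^{L/2}$. A union bound over the $2^{Lm}$ assignments gives property 3 for some choice of shifts. ∎

The **players** are $1,\dots,w$. For every set of $\Delta$ players we make a copy of this system on new variables, called their **match**, and give each of these players one seat. A player **owns** the blocks of its seats and the variables of its matches. Thus each variable has exactly $\Delta$ owners, and the blocks of a player partition its variables.

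The total number $N=\binom w\Delta Lm$ of variables satisfies

$$w^{12}\le N\qquad\text{and}\qquad 2N\le w^{2\Delta}. \tag{2}$$

Different matches have disjoint variables, so property 2 holds for all sets of at most $w^2$ blocks in the whole construction.

We next give each player a short list of winning assignments. The list is a covering array, obtained by the usual random construction (see Kleitman and Spencer, 1973).

**Lemma 3.** *For each player $i$ there is a set $\mathcal C_i$ of at most $P=N(2L)^h$ assignments to the variables of $i$, each satisfying all blocks of $i$, with the following property. Any choice of satisfying patterns for at most $h$ blocks of $i$ occurs in some member of $\mathcal C_i$.*

*Proof.* Draw $P$ assignments, each by choosing an independent uniform satisfying pattern for every block of $i$. It suffices to treat choices involving exactly $h$ blocks. A fixed choice is missed with probability at most $(1-(2L)^{-h})^P\le e^{-N}$. There are at most $2N$ pairs of a block of $i$ and a satisfying pattern. By (2), the number of choices is at most $(2N)^h\le w^{2w}<e^N$. ∎

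Player $i$ is a **champion** on $x\in\{0,1\}^N$ if the restriction of $x$ to the variables of $i$ lies in $\mathcal C_i$. Our function is

$$f(x)=1\quad\Longleftrightarrow\quad\text{some player is a champion on }x.$$

### 3.2 A small random tree

**Lemma 4.** *The function $f$ has a $(2^{11kw},\,2^{-Lw/8})$-random tree.*

*Proof.* Fixing the random indices in Algorithm 1 gives a decision tree.

> **Algorithm 1.** Evaluate $f(x)$.
>
> 1. Choose independent uniform indices $j_{t,a}\in[m]$ for $t\in[4h]$ and $a\in[\Delta]$. Mark all players alive.
> 2. For $t=1,\dots,4h$, as long as at least $\Delta$ players are alive:
>    - Take the match of the first $\Delta$ alive players.
>    - For each seat $a$, test whether $x$ satisfies block $j_{t,a}$ of that seat. If not, eliminate the player in the seat.
> 3. If at least $\Delta$ players are still alive, give up and return 0.
> 4. Test whether each alive player is a champion. Return 1 if one of them is, and 0 otherwise.

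We begin with the error. A champion satisfies all its blocks and is never eliminated. The answer is therefore correct unless the algorithm gives up.

Fix $x$ and a round that is played, and condition on all earlier rounds. Let $p_a$ be the fraction of blocks of seat $a$ that $x$ satisfies in the current match. The tests pass independently with probabilities $p_a$, and $\sum_ap_a<4$ by Lemma 2. Call the round *bad* if at least $\Delta/2$ tests pass. This has conditional probability at most

$$\sum_{|A|=\Delta/2}\ \prod_{a\in A}p_a\le\frac{4^{\Delta/2}}{(\Delta/2)!}\le\left(\frac{8e}{\Delta}\right)^{\Delta/2}.$$

A round that is not bad eliminates more than $\Delta/2$ players, so there are fewer than $2h$ such rounds. If the algorithm gives up, it has played all $4h$ rounds, and at least $2h$ of them were bad. The probability of this is at most

$$\binom{4h}{2h}\left(\frac{8e}{\Delta}\right)^{\Delta h}\le16^h\left(\frac{8e}{\Delta}\right)^w\le\left(\frac{32}{\Delta}\right)^w\le\Delta^{-w/2}=2^{-Lw/8}.$$

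It remains to count leaves. Testing a block takes a tree of size at most $2L^2+1\le2^{2k+2}$, and at most $4h\Delta=4w$ blocks are tested. By (2), testing a champion takes size at most $PN+1\le w^{4\Delta}(2L)^h$. Fewer than $\Delta$ players are tested in Step 4, which by (1) has size at most

$$w^{4\Delta^2}(2L)^w\le2^{(k+2)w}. \tag{3}$$

The total size is at most $2^{(8k+8)w}\,2^{(k+2)w}\le2^{11kw}$. ∎

### 3.3 Every exact tree is large

Against a fixed tree, an adversary can choose the input as the queries arrive and let every tested block pass. We use a Prover–Delayer argument (Pudlák and Impagliazzo, 2000). The adversary maintains a closure of the kind used for expanding constraint systems (Alekhnovich and Razborov, 2001; Benabbas et al., 2012).

For a set $F$ of variables and a set $J$ of blocks, define

$$\phi(F,J)=|V(J)\setminus F|-(L-2)|J|.$$

A **state** is a triple $(F,J,\alpha)$, where $|J|\le w^2$ and $\alpha$ is an assignment to $D=F\cup V(J)$, such that:

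- $\alpha$ satisfies every block in $J$;
- $\phi(F,J)\le0$;
- $\phi(F,J')>\phi(F,J)$ for every $J'\supsetneq J$ with $|J'|\le w^2$.

By property 2 of Lemma 2, $\phi(F,J)\ge|J|/2-|F|$ whenever $|J|\le w^2$. Hence the empty triple is a state, and every state has

$$|J|\le2|F|\qquad\text{and}\qquad|D|\le3L|F|. \tag{4}$$

The last condition in the definition says that every nonempty set $I$ of blocks outside $J$, with $|J\cup I|\le w^2$, satisfies

$$|V(I)\setminus D|\ge(L-2)|I|+1. \tag{5}$$

The next lemma shows that an unassigned variable may be given either value.

**Lemma 5.** *Let $(F,J,\alpha)$ be a state, let $v\notin D$, and let $b\in\{0,1\}$. There is a state $(F\cup\{v\},J',\alpha')$ in which $\alpha'$ extends $\alpha$ and $\alpha'(v)=b$.*

*Proof.* Put $F'=F\cup\{v\}$. Among the sets $J'\supseteq J$ with $|J'|\le w^2$ that minimize $\phi(F',J')$, take one that is maximal under inclusion. Then the third condition holds. The second holds because $\phi(F',J')\le\phi(F',J)=\phi(F,J)\le0$. We must satisfy the new blocks.

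Let $I\subseteq J'\setminus J$ be nonempty, and let $U$ be the set of variables outside $D$ that occur in exactly one block of $I$. Counting occurrences gives

$$L|I|\ge2|V(I)\setminus D|-|U|.$$

By (5), $|U|\ge(L-4)|I|+2$, and so $|U\setminus\{v\}|>(L-4)|I|$. Some block of $I$ therefore has at least $L-3$ variables that lie outside $D\cup\{v\}$ and in no other block of $I$.

Starting from $I=J'\setminus J$, repeatedly remove such a block, and list the blocks in the reverse order of removal. Each block in this list has at most three variables that lie in $D\cup\{v\}$ or in an earlier block. We can thus extend $\alpha$ by setting $v=b$ and then satisfying the listed blocks in turn. ∎

Put

$$\tau=\left\lfloor\frac{h^2}{3L}\right\rfloor=\left\lfloor\frac{w^2}{3L\Delta^2}\right\rfloor.$$

**Lemma 6.** *If $(F,J,\alpha)$ is a state with $|F|\le\tau$, then $f$ takes both values on extensions of $\alpha$.*

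*Proof.* By (4), $|D|\le h^2$ and $|J|+1\le w^2$.

Each variable has $\Delta$ owners, so some player $i$ owns at most $\Delta h^2/w=h$ variables of $D$. At most $h$ blocks of $i$ meet $D$. Those in $J$ are satisfied by $\alpha$. Each of the others has only one variable in $D$, by (5) applied to that block alone. We can therefore choose satisfying patterns for all these blocks that agree with $\alpha$. Lemma 3 gives a member of $\mathcal C_i$ with these patterns. It agrees with $\alpha$ wherever both are defined, so $f=1$ on some extension.

Next, extend $\alpha$ uniformly at random. The lists $\mathcal C_i$ have at most $wP\le NP\le2^{(k+2)w}$ members altogether, by the estimate leading to (3). Each member specifies at least $Lm-h^2$ variables outside $D$. The probability that $f=1$ is at most $2^{(k+2)w+h^2-Lm}$, which is less than 1 since $m=w^{12}$. ∎

**Lemma 7.** $\mathrm{dt}(f)\ge2^\tau$.

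*Proof.* Fix a tree computing $f$. Say that a state *reaches* a node if its assignment is defined on all variables queried on the path to that node, and follows this path. We show by induction on the subtree that a node reached by a state with $|F|=t\le\tau$ has at least $2^{\tau-t}$ leaves in its subtree.

This is immediate if $t=\tau$. If $t<\tau$, the node is not a leaf, by Lemma 6. Let $v$ be the variable it queries. If $v\in D$, the same state reaches one child, and we apply induction there. If $v\notin D$, Lemma 5 shows that each child is reached by a state with $|F|=t+1$, and each contributes at least $2^{\tau-t-1}$ leaves.

The empty state reaches the root, which proves the lemma. ∎

## 4 Queries and hypothesis size

### 4.1 The lower bound

We now express the parameters of the construction in terms of the target size.

**Theorem 1.** *Let $L\ge64$ be a power of two, and suppose $\log s\ge2^L$ and $n\ge s$. Put*

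$$S=s^{\,2^{-L}\log s}\qquad\text{and}\qquad Q=s^{\,L/(176\log L)}.$$

*Every learner for trees of size $s$ on $n$ variables with hypothesis size $S$ uses at least $Q/2$ queries. Moreover, some function $f$ on $n$ variables has $\mathrm{dt}(f)>S$ and no $s$-certificate of fewer than $Q$ points.*

*Proof.* Put $k=\log L$ and $\Delta=2^{L/4}$. Let $w$ be the largest multiple of $\Delta$ with $11kw\le\log s$. Since $\log s\ge\Delta^4$ and $\Delta\ge11k$, we have $w\ge\Delta^3$ and $w\ge(\log s)/(22k)$.

Take the function $f$ of Section 3. By (1) and (2), it has at most $2^w\le s$ variables. Add unused variables until there are $n$. By Lemma 4, $f$ has a random tree of size at most $s$ and error at most

$$2^{-Lw/8}\le s^{-L/(176k)}=1/Q.$$

By Lemma 7,

$$\log\mathrm{dt}(f)\ge\frac{w^2}{6L\Delta^2}\ge\frac{(\log s)^2}{2904\,k^2L\Delta^2}>\frac{(\log s)^2}{\Delta^4}=\log S.$$

The strict inequality uses $2904\,k^2L<2^{L/2}$, which holds for $L\ge64$. Both claims now follow from Lemma 1. ∎

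Taking $L$ constant settles the polynomial case, and letting it grow gives an explicit superpolynomial bound.

**Theorem 2.** *Decision trees do not have polynomial certificates, and they are not properly learnable in polynomial time from membership and equivalence queries. More precisely, the following hold for $n=s$ and all sufficiently large $s$.*

1. *For every $a>0$ there is $c>0$ such that a learner using $s^a$ queries needs hypothesis size greater than $s^{c\log s}$.*
2. *For every fixed $0<\eta<1$, a learner with hypothesis size $2^{(\log s)^{2-\eta}}$ needs $s^{\Omega(\log\log s/\log\log\log s)}$ queries.*

*Proof.* For part 1, apply Theorem 1 with a constant $L$ such that $L/(176\log L)>a$, and take $c=2^{-L}$. The same choice gives a function of superpolynomial tree size with no $s$-certificate of $s^a$ points. Since $a$ is arbitrary, there are no polynomial certificates. A polynomial-time learner would make polynomially many queries with hypotheses of polynomial size, contrary to part 1.

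For part 2, let $L$ be the largest power of two with $2^L\le(\log s)^\eta$. Then $L=\Theta(\log\log s)$, and the value $S$ in Theorem 1 is at least $2^{(\log s)^{2-\eta}}$. ∎

### 4.2 A matching learner

For the upper bound we show that a sufficiently accurate random tree forces $\mathrm{dt}(f)\le s^{O(\log s)}$. The first step counts minimal changes that alter the value of $f$, in the spirit of the monotone theory of Bshouty (1993).

**Lemma 8.** *Let $s\ge2$ and $\varepsilon=1/(2s^2)$. If $f$ has an $(s,\varepsilon)$-random tree, then its domain is covered by at most $s^2$ subcubes on each of which $f$ is constant.*

*Proof.* On any set of fewer than $2s^2$ points, some tree of size at most $s$ agrees with $f$.

Suppose $f$ depends on $s$ different variables, and choose a pair of adjacent points witnessing each dependence. A tree agreeing with $f$ on these points queries all $s$ variables. This is impossible with at most $s-1$ internal nodes. So $f$ depends on at most $s-1$ variables. Fixing the others to 0, both in $f$ and in the random tree $T$, we may assume $n\le s-1$.

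Fix $x$, and write $x^A$ for $x$ with the coordinates in $A$ flipped. Call $A$ a *minimal change* if it is minimal under inclusion subject to $f(x^A)\ne f(x)$. We claim that there are at most $s-1$ minimal changes.

Otherwise, take $s$ of them, $A_1,\dots,A_s$. Some tree of size at most $s$ agrees with $f$ on $x$, on all $x^{A_i}$, and on all $x^{A_i\setminus\{j\}}$ with $j\in A_i$, as these are at most $1+s^2$ points. The path of $x^{A_i}$ queries every $j\in A_i$, because flipping $j$ changes the output. So $A_i$ is exactly the set of variables on which this path disagrees with $x$. The points $x,x^{A_1},\dots,x^{A_s}$ then reach $s+1$ different leaves, a contradiction.

With probability at least $1-s\varepsilon\ge1/2$, the tree $T$ agrees with $f$ on $x$ and on $x^A$ for every minimal change $A$. In that event $f$ is constant on the subcube of the leaf reached by $x$. Indeed, if this subcube contained a point with the other value, it would contain $x^A$ for some minimal change $A$.

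Draw $s$ independent trees, and keep the subcubes of their leaves on which $f$ is constant. Each of the at most $2^{s-1}$ points is left uncovered with probability at most $2^{-s}$, so some outcome covers them all. ∎

The second step turns the cover into a tree. Conversions of this kind go back to Ehrenfeucht and Haussler (1989); see also Jukna et al. (1999). The version below uses the frequent-variable argument of Fredman and Khachiyan (1996) with a biased random assignment. It serves only as a tool, and we claim no priority for it.

**Lemma 9.** *Let $M\ge2$ and $c=\lfloor\ln M\rfloor+1$. If the domain of $f$ is covered by at most $M$ subcubes on each of which $f$ is constant, then $\mathrm{dt}(f)\le M^{2c}$.*

*Proof.* Suppose $a$ subcubes have value 1 and $b$ have value 0. Keeping $M$ and $c$ fixed, we show by induction on the number of variables that $f$ has a tree with at most $(ab)^c$ internal nodes. This suffices because $ab\le M^2/4$. If $ab=0$, then $f$ is constant. Assume $ab>0$.

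Let $a_{j,v}$ and $b_{j,v}$ count the subcubes of each kind that meet $\{x_j=v\}$, and put

$$r_{j,v}=\left(\frac{a_{j,v}\,b_{j,v}}{ab}\right)^c.$$

Suppose that $r_{j,0}+r_{j,1}\ge1$ for every $j$. Then there is a product distribution with $\Pr[x_j=v]\le r_{j,v}$ for all $j$ and $v$. Let $C$ be a subcube of the cover with value 1. Each subcube with value 0 is disjoint from $C$, so it contradicts one of the conditions $x_j=v$ defining $C$. Taking products and sums over these conditions,

$$\Pr[x\in C]\le\prod\left(\frac{b_{j,v}}b\right)^c\le\exp\left(-c\sum\frac{b-b_{j,v}}b\right)\le e^{-c}<\frac1M.$$

The same bound holds for subcubes with value 0. This is impossible, since at most $M$ subcubes cover the domain.

Hence $r_{j,0}+r_{j,1}<1$ for some $j$. Query $x_j$ and apply induction to both restrictions. The number of internal nodes is at most

$$1+(a_{j,0}b_{j,0})^c+(a_{j,1}b_{j,1})^c\le(ab)^c,$$

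where we use that all three powers are integers. ∎

These lemmas give a learner by the usual majority strategy (Hegedüs, 1995; Hellerstein et al., 1996).

**Theorem 3.** *For $s\ge2$, trees of size $s$ on $n$ variables can be learned deterministically with at most $4s^3\ln(n+2)+1$ queries and hypothesis size $s^{8\ln s+4}$.*

*Proof.* Put $\varepsilon=1/(2s^2)$ and run Algorithm 2.

> **Algorithm 2.** Learn a tree of size at most $s$.
>
> Let $\mathcal V$ be the set of all trees of size at most $s$. Repeat:
>
> 1. If there is a point at which each label is given by more than an $\varepsilon$ fraction of $\mathcal V$, make a membership query there.
> 2. Otherwise, make an equivalence query with a smallest tree for the pointwise majority $g$ of $\mathcal V$. Stop if the answer is "yes".
> 3. Remove from $\mathcal V$ the trees that contradict the answer.

The target always remains in $\mathcal V$. In Step 2, a uniform member of $\mathcal V$ is an $(s,\varepsilon)$-random tree for $g$. Lemmas 8 and 9, with $M=s^2$, give $\mathrm{dt}(g)\le s^{8\ln s+4}$.

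Every query except the last removes at least an $\varepsilon$ fraction of $\mathcal V$. Listing the nodes of a tree in preorder shows that initially $|\mathcal V|\le(n+2)^{2s}$. The number of queries is therefore at most $2s\ln(n+2)/\varepsilon+1$. ∎

## 5 Conclusion

We have determined the hypothesis size needed to learn decision trees properly with polynomially many membership and equivalence queries. It is $s^{\Theta(\log s)}$, where the constant in the lower bound depends on the degree of the polynomial. This rules out a polynomial-time proper exact learner unconditionally. The obstacle lies in the form of the hypothesis: by Lemma 8, Algorithm 2 could make the same queries using DNF formulas with only $s^2$ terms.

Some questions remain. Algorithm 2 is efficient in queries, but not in running time. For hypotheses of polynomial size we know that superpolynomially many queries are needed, but not whether the bound of Theorem 2 is tight. Finally, our lower bound uses adversarial counterexamples, so it does not decide whether trees can be properly PAC learned in polynomial time with membership queries.

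## References

- M. Alekhnovich and A. Razborov (2001). Lower bounds for polynomial calculus: non-binomial case. *FOCS*.
- A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha and J. Smotrovs (2017). Separations in query complexity based on pointer functions. *Journal of the ACM*.
- D. Angluin (1988). Queries and concept learning. *Machine Learning*.
- D. Angluin (1990). Negative results for equivalence queries. *Machine Learning*.
- S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani (2012). SDP gaps from pairwise independence. *Theory of Computing*.
- N. Bshouty (1993). Exact learning via the monotone theory. *FOCS*.
- A. Chattopadhyay, Y. Dahiya, N. Mande, J. Radhakrishnan and S. Sanyal (2023). Randomized versus deterministic decision tree size. *STOC*.
- A. Ehrenfeucht and D. Haussler (1989). Learning decision trees from random examples. *Information and Computation*.
- M. Fredman and L. Khachiyan (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*.
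- M. Göös, T. Pitassi and T. Watson (2015). Deterministic communication vs. partition number. *FOCS*.
- D. Guijarro, V. Lavín and V. Raghavan (1999). Exact learning when irrelevant variables abound. *Information Processing Letters*.
- T. Hegedüs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio (2012). Tight bounds on proper equivalence query learning of DNF. *COLT*. arXiv:1111.1124.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins (1996). How many queries are needed to learn? *Journal of the ACM*.
- S. Jukna, A. Razborov, P. Savický and I. Wegener (1999). On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*.
- D. Kleitman and J. Spencer (1973). Families of $k$-independent sets. *Discrete Mathematics*.
- C. Koch, C. Strassle and L.-Y. Tan (2023a). Superpolynomial lower bounds for decision tree learning and testing. *SODA*. arXiv:2210.06375.
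- C. Koch, C. Strassle and L.-Y. Tan (2023b). Properly learning decision trees with queries is NP-hard. *FOCS*.
- C. Koch, C. Strassle and L.-Y. Tan (2024). Superconstant inapproximability of decision tree learning. *COLT*.
- D. Mehta and V. Raghavan (2002). Decision tree approximations of Boolean functions. *Theoretical Computer Science*.
- P. Pudlák and R. Impagliazzo (2000). A lower bound for DLL algorithms for $k$-SAT. *SODA*.
- A. Samorodnitsky and L. Trevisan (2006). Gowers uniformity, influence of variables, and PCPs. *STOC*.
- H. U. Simon (1995). Learning decision lists and trees with equivalence-queries. *EuroCOLT*.
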